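# Ensemble Admissible Estimation for Multivariate Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all estimators of a heteroscedastic normal mean whose ensemble risk cannot be improved. They are the generalized hierarchical Bayes estimators that pass Brown's integral test. No regularity of the hyperprior and no bound on the risk is required. We then show that, in dimension $p\ge3$, some estimator is both ensemble admissible and minimax in the ordinary sense if and only if $\sum_i\sigma_i^4\ge\frac{p+2}{2}\max_i\sigma_i^4$. Finally, we carry both results over to equivariant estimators that shrink towards an unknown common mean.

*Keywords and phrases:* ensemble risk, admissibility, hierarchical Bayes, minimaxity, random effects.

## 1. Introduction

Let $X\sim N_p(\theta,\Sigma)$ with known $\Sigma=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_p^2\}$. Under squared error loss, an estimator $\delta$ of $\theta$ has ordinary risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. Its ensemble risk is the average of $R(\theta,\delta)$ over $\theta\sim N_p(0,\tau^2I)$, viewed as a function of $\tau^2$. This is the prediction risk in the normal random effects model, and it underlies the empirical Bayes analysis of Efron and Morris (1973).

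With unequal variances the two risks favor different estimators. Admissible minimax estimators exist for every $\Sigma$ (Berger, 1976), but they typically shrink the precise coordinates most, whereas the random effects model calls for the opposite (Casella, 1980; Morris and Lysy, 2012). Brown, Nie and Xie (2011) therefore proposed judging estimators by ensemble risk. They defined ensemble minimaxity and ensemble admissibility, and proved the former for several families of estimators. Maruyama, Brown and George (2022) gave further families.

Neither paper identifies the ensemble admissible estimators. We ask which estimators these are, and when one of them is also minimax in the ordinary sense. The second question asks for which variances a choice between the two criteria is actually forced.

Theorem 3.1 answers the first question. For $p\ge3$, the ensemble admissible estimators are exactly the formal posterior means under hyperpriors $H(d\tau^2)$ satisfying

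$$\int_1^\infty\Big[s^{p/2}\int(1+\tau^2)^{-p/2}e^{-s/(1+\tau^2)}H(d\tau^2)\Big]^{-1}ds=\infty. \tag{1.1}$$

Theorem 4.1 answers the second. For $p\ge3$, one of these estimators is minimax if and only if

$$\sum_{i=1}^p\sigma_i^4\ \ge\ \frac{p+2}{2}\,\max_i\sigma_i^4. \tag{1.2}$$

For example, if the largest variance is at least $\sqrt2$ times the second largest, then every minimax estimator is ensemble inadmissible, however large $p$ is.

Condition (1.1) is the integral test of Brown (1971), who proved that it characterizes *ordinary* admissibility when the risk is bounded. Berger and Strawderman (1996) and Berger, Strawderman and Tang (2005) applied his theory to hierarchical priors. For $\Sigma=I$, Maruyama and Strawderman (2021) gave direct proofs for normal scale mixtures, including ordinary admissibility whenever $\int(1+\tau^2)^{-1}H(d\tau^2)<\infty$. Theorem 3.1 covers every hyperprior and gives the stronger conclusion of ensemble admissibility. The difficulty is that the approximating proper priors must themselves be normal scale mixtures, so the cutoffs in $\theta$ used by Brown are unavailable.

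Sufficient conditions for minimaxity of hierarchical Bayes estimators were given by Strawderman (1971) and Berger and Robert (1990). Inequality (1.2) appears in Maruyama, Brown and George (2022, Theorem 3.3) as a sufficient condition for minimaxity of one particular estimator. That estimator is ensemble inadmissible when the variances differ (Corollary 3.1). We construct an ensemble admissible minimax estimator under (1.2), and prove that none exists when (1.2) fails.

Section 2 sets up the notation. Section 3 characterizes ensemble admissibility, and Section 4 treats its compatibility with minimaxity. Section 5 deals with an unknown common mean. The variances are known throughout.

## 2. Ensemble Admissibility

For use in Section 5, we allow the loss $|\delta-\theta|_Q^2=(\delta-\theta)^TQ(\delta-\theta)$ with any positive definite $Q$. Put

$$W=\Sigma Q\Sigma,\qquad d=\mathrm{tr}(W)/\lambda_{\max}(W).$$

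For $Q=I$ we have $d=\sum_i\sigma_i^4/\max_i\sigma_i^4$. An estimator is minimax when its risk never exceeds $\mathrm{tr}(Q\Sigma)$, the risk of $X$. Stein's (1981) identity gives

$$R(\theta,X+\Sigma g(X))=\mathrm{tr}(Q\Sigma)+E_\theta\big[|g|_W^2+2\,\mathrm{div}(Wg)\big] \tag{2.1}$$

for weakly differentiable $g$ with $E_\theta(|g|^2+|\nabla g|)<\infty$.

Rescale so that $\max_i\sigma_i^2=1$. Index the priors $N_p(0,\tau^2I)$, $\tau^2\ge0$, by $b=1/(1+\tau^2)\in(0,1]$, and write $\overline R_b(\delta)$ for the ensemble risk.

**Ensemble admissibility.** An estimator $\delta$ is ensemble admissible if no $\delta'$ has $\overline R_b(\delta')\le\overline R_b(\delta)$ for all $b\in(0,1]$, with strict inequality for some $b$. Estimators that agree almost everywhere are identified.

Let $K=\max_i\sigma_i^{-4}$. Regard

$$b_i=\frac1{\tau^2+\sigma_i^2}=\frac{b}{1-(1-\sigma_i^2)b}$$

as a function of $b\in[0,1]$. Its derivative $b_i'=(b_i/b)^2$ is convex, with end values $1$ and $\sigma_i^{-4}$. Hence

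$$1\le b_i'\le1+(K-1)b\le K. \tag{2.2}$$

Throughout, $s=|x|^2/2$. The kernel $k_b(x)=\exp(-\frac12\sum_ib_ix_i^2)$ satisfies

$$\max\{e^{-Kbs},\,e^{-bs-Kb^2s}\}\le k_b(x)\le e^{-bs}. \tag{2.3}$$

**Hierarchical Bayes estimators.** For a finite nonzero measure $G$ on $[0,1]$, define

$$m_G(x)=\int k_b(x)\,G(db),\qquad M_G(s)=\int e^{-bs}\,G(db),\qquad \delta_G(x)=x+\Sigma\nabla\log m_G(x).$$

When $G$ is fixed, we write $m$ and $M$, and put $\beta=-M'/M$. The function $\beta$ is nonincreasing, with values in $[0,1]$. Let $\langle\cdot\rangle$ denote expectation under the posterior $k_b(x)G(db)/m(x)$. Then

$$(\delta_G(x))_i=(1-\sigma_i^2\langle b_i\rangle)x_i,$$

so $|\delta_G(x)|\le|x|$. A point mass at $b$ gives the linear rule $\delta_b$, and $\delta_0(X)=X$.

If $G\{0\}=0$, then $\delta_G$ is the formal posterior mean, and $m_G$ the marginal density, under the hyperprior

$$H(db)=(2\pi)^{p/2}\prod_ib_i^{-1/2}\,G(db).$$

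Call $G$ *proper* if $\int b^{-p/2}G(db)<\infty$, so that $H$ is finite. For a proper measure $N$ with hyperprior $H$, and any $\delta$,

$$\int\overline R_b(\delta)\,H(db)=\int\overline R_b(\delta_N)\,H(db)+\int|\delta-\delta_N|_Q^2\,m_N\,dx, \tag{2.4}$$

and the first term on the right is finite.

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $p,\Sigma,Q$ and $G$.

## 3. Main Results on Ensemble Admissibility

### 3.1. General Theory

Two lemmas give the necessary conditions. The first is a complete class argument of Wald's type. The second adapts the construction of Brown (1971).

**Lemma 3.1.** *For every estimator $\delta$ there is a probability measure $G$ on $[0,1]$ with $\overline R_b(\delta_G)\le\overline R_b(\delta)$ for all $b\in(0,1]$. If $\delta$ is ensemble admissible, then $\delta=\delta_G$ and $\delta$ is admissible.*

*Proof.* The probability measures on $[0,1]$ form a weakly compact set, and $G\mapsto\overline R_b(\delta_G)$ is continuous by dominated convergence. It therefore suffices to satisfy the inequalities on a finite set $A$ of values of $b$ at which $\overline R_b(\delta)<\infty$.

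For a probability vector $\pi$ on $A$, let $\delta^\pi$ be the Bayes rule, which has the form $\delta_G$. The function

$$\Phi(\pi)=\sum_{b\in A}\pi_b\{\overline R_b(\delta^\pi)-\overline R_b(\delta)\}$$

is continuous and nonpositive. Let $\pi$ maximize it. Fix $b\in A$, and let $\pi_t$ be the mixture of $\pi$ and the point mass at $b$ with weights $1-t$ and $t$. Then

$$\Phi(\pi)\ge\Phi(\pi_t)\ge(1-t)\Phi(\pi)+t\{\overline R_b(\delta^{\pi_t})-\overline R_b(\delta)\}.$$

The term in braces is thus at most $\Phi(\pi)\le0$. Letting $t\downarrow0$ proves the first claim.

Now let $\delta$ be ensemble admissible. Its ensemble risk is finite by the first claim. Any $\delta'$ with nowhere larger ensemble risk equals $\delta$, since otherwise $(\delta+\delta')/2$ would be strictly better. This applies to $\delta_G$, and to any $\delta'$ with nowhere larger ordinary risk. □

**Lemma 3.2.** *If $\int_1^\infty ds/\{s^{p/2}M(s)\}<\infty$, then some estimator has strictly smaller risk than $\delta_G$ at every $\theta$.*

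*Proof.* Since $M$ is nonincreasing, convergence forces $p\ge3$ and at most polynomial growth of $1/M$. With $c=\lambda_{\max}(W^{-1})$, define

$$\frac1{F(s)}=1+c\int_s^\infty\frac{dv}{v^{p/2}M(Kv)},\qquad g(x)=-\frac{F(s)}{s^{p/2}m(x)}W^{-1}x .$$

By (2.3), $m(x)\ge M(Ks)$, so $F'\ge cF^2/(s^{p/2}m)$. Near the origin $g=O(|x|^{-1})$ and $\nabla g=O(|x|^{-2})$, and both grow at most polynomially at infinity.

Thus (2.1) applies. The risk of $\delta_G+\Sigma g$ minus that of $\delta_G$ is the expectation of

$$|g|_W^2+\frac{2\,\mathrm{div}(mWg)}m\le\frac{2s^{1-p/2}}{m}\Big(\frac{cF^2}{s^{p/2}m}-2F'\Big)<0. \qquad\square$$

**Theorem 3.1.** *For every $p\ge1$, $\Sigma$ and $Q$, the following are equivalent.*

1. *$\delta$ is ensemble admissible.*
2. *$\delta=\delta_G$ for some $G$, and $\delta$ is admissible.*
3. *$\delta=\delta_G$ for some $G$ such that*

$$\int_1^\infty\frac{ds}{s^{p/2}M_G(s)}=\infty. \tag{3.1}$$

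**Remarks.** For $p\le2$ every $G$ satisfies (3.1). For $p\ge3$ the condition forces $G\{0\}=0$. It is then equivalent to (1.1), because $b\le b_i\le Kb$ and rescaling $s$ does not affect divergence. In particular, the hyperpriors that give ensemble admissible estimators do not depend on $\Sigma$ or $Q$. The flat prior on $\tau^2$ is one of them.

Lemmas 3.1 and 3.2 prove (1)⇒(2)⇒(3). The next subsection proves (3)⇒(1).

### 3.2. Approximation by Proper Hyperpriors

We use the method of Blyth (1951). As in Brown (1971), the quantity to be made small is the energy

$$\mathcal E(N)=\int m_N|\nabla\log m_N-\nabla\log m|^2dx=\int m\frac{|\nabla\psi|^2}{\psi}\,dx,\qquad\psi=\frac{m_N}m .$$

For $S\ge1$ put $\eta=1/(24S)$, and let $G^S$ be the image of $G$ under $b\mapsto\max(b,\eta)$. This measure is proper. However, $m_{G^S}/m$ may change quickly wherever $M$ falls abruptly. The next lemma reweights $G^S$ so that the approximation error cancels at those places. Write

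$$w_S(s)=\min(s/S,\,S/s)^{1/2}.$$

**Lemma 3.3.** *Suppose $\sup_s s\beta(s)^2<\infty$. For every $S\ge1$ there is a measure $N_S$ with $\frac12G^S\le N_S\le\frac32G^S$ such that $\psi=m_{N_S}/m$ satisfies*

$$\int m\frac{|\nabla\psi|^2}{\psi\,w_S}\,dx\lesssim S^{p/2-1}M(S/2). \tag{3.2}$$

*Proof.* By Markov's inequality, the set $\{b\le2\beta(s)\}$ contributes at least half of $M(s)$. Hence (2.3) and the hypothesis give

$$M(s)\lesssim m(x)\le M(s),\qquad|\nabla\log m(x)|\lesssim|x|\beta(s). \tag{3.3}$$

Put

$$\gamma=\max\{\beta(S),1/S\}\le1,\qquad\mu(s)=M(s)/M(S).$$

On $[0,S]$ we have $\mu\ge1$ and $\beta=-\mu'/\mu$. Also $M(S/2)\ge M(S)e^{S\beta(S)/2}$. Therefore

$$\int_0^S\beta\mu^{-a}\,ds\le\frac1a\quad(a>0),\qquad(\gamma S)^3M(S)\lesssim M(S/2). \tag{3.4}$$

*Step 1: locating the abrupt falls.* Let $\rho=\beta/(\gamma\mu^{1/8})$, so that $\rho(S)\le1$. Select those components of $\{s\in(0,S):\rho(s)>1\}$ on which $\rho$ reaches $256$. We have $\rho=1$ at the right endpoint of every component, so by uniform continuity only finitely many are selected. Number them from right to left as $(t_l,r_l)$, $l=1,\dots,I$, where $I=0$ is allowed.

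Since $\beta$ and $\mu$ are nonincreasing,

$$\beta(r_l)=\gamma\mu(r_l)^{1/8},\qquad\beta(t_l)\ge256\,\beta(r_l).$$

Because $r_{l+1}\le t_l$, it follows that

$$\mu(r_l)\ge2^{64(l-1)}. \tag{3.5}$$

*Step 2: the correction.* Put $B_l=2\beta(r_l)$. These numbers exceed $\eta$ and increase with $l$. Define

$$F_l(s)=\int_{b\le B_l}e^{-bs}G(db),\qquad f_l(x)=\int_{b\le B_l}k_b(x)G(db).$$

Markov's inequality gives $F_l(r_l)\ge M(r_l)/2$.

Start from $U_0=M-M_{G^S}$, $u_0=m-m_{G^S}$ and the constant $V_0=M(S)/12$. For $l=1,\dots,I$, set

$$c_l=\frac{U_{l-1}(t_l)}{F_l(t_l)},\qquad U_l=U_{l-1}-c_lF_l,\qquad u_l=u_{l-1}-c_lf_l,\qquad V_l=V_{l-1}+|c_l|F_l .$$

Thus $U_l(t_l)=0$. Since $G[0,\eta]\le2M(S)$, we have $0\le U_0\le\eta S\,G[0,\eta]\le V_0$ on $[0,S]$. Hence $|U_l|\le V_l$ there for every $l$.

The functions $1/F_l$ and $F_j/F_l$, $j<l$, are nondecreasing, and so is $V_{l-1}/F_l$. It follows that

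$$|c_l|F_l\le V_{l-1}\quad\text{on }[t_l,S]. \tag{3.6}$$

We claim that

$$V_l\le2^lV_0\,\mu^{1/128}\quad\text{on }[0,S]. \tag{3.7}$$

On $[t_l,S]$ this follows by induction from (3.6). It extends to $[0,t_l]$ because $-V_l'/V_l\le B_l\le\beta/128$ there.

Evaluating (3.6) at $r_l$, and using (3.5) and (3.7), we get

$$|c_l|\le\tfrac16\,\mu(r_l)^{-31/32},\qquad\sum_l|c_l|\le\tfrac13. \tag{3.8}$$

Let $\alpha=(1-\sum_lc_l)^{-1}\in[\frac34,\frac32]$. Define $N_S$ as the image under $b\mapsto\max(b,\eta)$ of

$$\Big(1+\alpha\sum_lc_l1_{\{b\le B_l\}}\Big)G(db).$$

The factor in parentheses lies in $[\frac12,\frac32]$ and equals $\alpha$ on $[0,\eta]$. Hence $\frac12G^S\le N_S\le\frac32G^S$ and $\psi=1-\alpha u_I/m$.

*Step 3: the region $s<S$.* Here $\psi\ge\frac12e^{-K/24}$ by (2.2). We shall prove that, on every ray $x=\sqrt{2s}\,\omega$ with $|\omega|=1$,

$$\int_0^Sm\,|\nabla(u_I/m)|^2\,\frac{ds}s\lesssim\gamma(\gamma S)^2M(S). \tag{3.9}$$

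This suffices for the region in question. Indeed, $dx$ is proportional to $s^{p/2-1}ds\,d\omega$ and $s^{p/2}/w_S\le S^{p/2}$, so (3.4) and (3.9) give the bound in (3.2).

Let $l(s)$ be the number of indices $l$ with $r_l>s$, and put $P_j=f_j/m$. At a given point, with $l=l(s)$,

$$\nabla(u_I/m)=\nabla(u_l/m)-\sum_jc_j1_{\{s\ge r_j\}}\nabla P_j. \tag{3.10}$$

We first bound the sum. Let $v$ and $v_i$ be the posterior covariances of $1_{\{b\le B_j\}}$ with $-b$ and with $-b_i$. Both $b_i-b$ and $Kb-b_i$ are nondecreasing, so the covariance inequality gives $0\le v\le v_i\le Kv$. We have $\partial_iP_j=x_iv_i$, and along the ray $dP_j/ds=\sum_i\omega_i^2v_i\ge v$. For $s\ge r_j$,

$$mv\le m\langle b\rangle\le-M'(s)\le\beta(r_j)M(r_j).$$

Since $0\le P_j\le1$, these facts yield

$$\int_{r_j}^Sm|\nabla P_j|^2\frac{ds}s\le2K^2\beta(r_j)M(r_j)=2K^2\gamma M(S)\mu(r_j)^{9/8}.$$

By Minkowski's inequality, (3.5) and (3.8), the sum in (3.10) contributes $O(\gamma M(S))$ to (3.9).

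We turn to the first term of (3.10). Fix $s$, and put $l=l(s)$ and $B=2\gamma\mu(s)^{1/8}$. The functions $u_l$ and $U_l$ are the integrals of $k_b(x)$ and $e^{-bs}$ against the same signed measure $\nu$, which is supported in $[0,B]$. By (3.5) and (3.7),

$$\int e^{-bt}|\nu|(db)\le4M(S)+V_l(t)\lesssim M(S)\mu(t)^{1/32},\qquad0\le t\le s. \tag{3.11}$$

In particular $|\nabla u_l|\lesssim|x|BM(S)\mu(s)^{1/32}$. With (3.3), this gives

$$\frac{m|\nabla(u_l/m)|^2}s\lesssim\gamma^2M(S)+\frac{\beta(s)^2u_l(x)^2}{M(S)\mu(s)}.$$

By (3.4) with $a=1/4$, and since $\gamma S\ge1$, the bound (3.9) will follow from

$$\beta(s)u_l(x)^2\lesssim\gamma(\gamma S)^2M(S)^2\mu(s)^{3/4}. \tag{3.12}$$

If $s$ lies in no selected interval, then $\beta(s)\le256\gamma\mu(s)^{1/8}$, and (3.11) gives (3.12).

Otherwise $s\in(t_l,r_l)$. By (2.3) and (3.11),

$$|u_l(x)-U_l(s)|\lesssim SB^2M(S)\mu(s)^{1/32}\lesssim\gamma^2SM(S)\mu(s)^{9/32}.$$

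Since $\beta,\gamma\le1$, this difference obeys the bound in (3.12), and it remains to treat $U_l(s)$. For $t\in(t_l,s)$ we have both $\beta(t)\ge\beta(s)$ and $\beta(t)\ge\gamma\mu(t)^{1/8}$. Thus

$$\beta(t)\ge\{\gamma\beta(s)\}^{1/2}\mu(t)^{1/16}.$$

Now $U_l(t_l)=0$, so (3.11) and (3.4) give

$$|U_l(s)|\lesssim BM(S)\int_{t_l}^s\mu^{1/32}dt\le\frac{BM(S)}{\{\gamma\beta(s)\}^{1/2}}\int_{t_l}^s\beta\mu^{-1/32}dt\le\frac{32BM(S)}{\{\gamma\beta(s)\}^{1/2}}.$$

Hence $\beta(s)U_l(s)^2\lesssim\gamma M(S)^2\mu(s)^{1/4}$. This proves (3.12), and with it (3.9).

*Step 4: the region $s\ge S$.* The Cauchy–Schwarz inequality and (3.3) give

$$m\frac{|\nabla\psi|^2}\psi\le\frac{2|\nabla m_{N_S}|^2}{m_{N_S}}+2m_{N_S}|\nabla\log m|^2\lesssim s\int(b^2+\gamma^2)e^{-bs}N_S(db).$$

On the support of $N_S$ we have $b\ge\eta$, so $e^{-bs}\le e^{-\eta(s-S)}e^{-bS}$. Moreover $b^2e^{-bS/2}\lesssim S^{-2}$ and $M_{N_S}\le\frac32M$. By (3.4), the right side is therefore at most a constant times

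$$sS^{-2}M(S/2)\,e^{-s/(24S)}.$$

Integration against $(s/S)^{1/2}s^{p/2-1}ds$ completes the proof. □

**Proof of Theorem 3.1.** Assume (3.1), and let $\delta'$ have nowhere larger ensemble risk than $\delta_G$. For proper $N$, (2.4) and the triangle inequality give

$$\int|\delta'-\delta_G|_Q^2\,m_N\,dx\le4\int|\delta_G-\delta_N|_Q^2\,m_N\,dx\lesssim\mathcal E(N).$$

To conclude that $\delta'=\delta_G$, it suffices to find proper measures with $\mathcal E(N)\to0$ and with $m_N$ bounded below by one fixed positive function.

*Case 1: $\liminf_{s\to\infty}s^{p/2+1}M(s)=0$.* Then $G\{0\}=0$. Let $N$ be the restriction of $G$ to $(1/S,1]$. The function $m_N$ is nondecreasing in $S$, and positive for large $S$.

The posterior under $N$ is the posterior under $G$ conditioned on $b>1/S$. Therefore

$$|\nabla\log m_N-\nabla\log m|\le K|x|(m-m_N)/m.$$

We have $m-m_N\le G[0,1/S]\le eM(S)$ everywhere, and $m_N\le M(S)e^{-(s-S)/S}$ for $s\ge S$. Hence

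$$\mathcal E(N)\le K^2\int|x|^2\min(m_N,m-m_N)\,dx\lesssim S^{p/2+1}M(S),$$

which tends to zero along a sequence $S\to\infty$.

*Case 2: $M(s)\gtrsim s^{-p/2-1}$ for $s\ge1$.* Then $s\beta(s)\le\log\{M(0)/M(s)\}=O(\log s)$ as $s\to\infty$, so Lemma 3.3 applies. Let $\psi_n$ and $w_n$ be its functions for $S=2^n$, and put

$$q_n=2^{n(p/2-1)}M(2^{n-1}).$$

The integral of $s^{-p/2}/M(s)$ over $[2^{n-2},2^{n-1}]$ is $O(1/q_n)$. Thus (3.1) implies $\sum_n1/q_n=\infty$.

Fix $J$. For $1\le n\le J$ put

$$Z_n=\sum_{j=n}^J\frac1{q_j},\qquad A_n=\frac{Z_n^2}{Z_1^2},\qquad a_n=A_n-A_{n+1},$$

with $A_{J+1}=0$. Then $\sum_na_n=1$ and $a_n^2/A_n\le4/(q_nZ_1)^2$.

Take $N=\sum_na_nN_{2^n}$. This measure is proper, $m_N\ge\frac12m_{G^2}$, and $\psi=\sum_na_n\psi_n$. Since $m_{G^S}$ is nondecreasing in $S$, we have $\psi_n\le3\psi_j$ for $j\ge n$, and so $A_n\psi_n\le3\psi$. Also $\sum_nw_n$ is bounded by an absolute constant. By the Cauchy–Schwarz inequality,

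$$|\nabla\psi|^2\le\Big(\sum_nA_n\psi_nw_n\Big)\sum_n\frac{a_n^2|\nabla\psi_n|^2}{A_n\psi_nw_n}\lesssim\psi\sum_n\frac{a_n^2}{A_n}\frac{|\nabla\psi_n|^2}{\psi_nw_n}.$$

Lemma 3.3 now gives

$$\mathcal E(N)\lesssim\sum_n\frac{a_n^2q_n}{A_n}\le\frac4{Z_1},$$

which tends to zero as $J\to\infty$. □

### 3.3. James–Stein-type and Empirical Bayes Estimators

The characterization excludes the familiar ensemble minimax estimators.

**Corollary 3.1.** *Suppose the variances are not all equal. The following estimators are ensemble inadmissible.*

1. *$\delta_i=\{1-\sigma_i^2/(\sigma_i^2+\hat\tau^2)\}X_i$, for any statistic $\hat\tau^2\in[0,\infty]$ that is not almost everywhere constant.*
2. *$\delta_i=\{1-\sigma_i^2h(X)\}X_i$, for any $h$ that is not almost everywhere zero.*
3. *$\delta_i=\{1-\lambda_i\sigma_i^2/(\nu_i\sigma_i^2+|X|^2)\}X_i$ with $\lambda_i>0$ and $\nu_i\ge0$, and its positive part.*

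*Proof.* Order the coordinates so that $\sigma_1=1>\sigma_2$, and suppose $\delta=\delta_G$.

In case 1, the first two coordinates give $b_2(\langle b\rangle)=\langle b_2\rangle$. Since $b_2$ is strictly convex, $G$ is a point mass, and so $\hat\tau^2$ is constant.

In case 2, $h=\langle b\rangle=\langle b_2\rangle$. Since $b_2>b$ on $(0,1]$, this forces $h=0$.

In case 3, continuity on the first coordinate axis gives $\beta(s)=\lambda_1/(\nu_1+2s)$ for large $s$. Then $M(s)$ is a multiple of $(\nu_1+2s)^{-\lambda_1/2}$ for large $s$. This is impossible because $M$ is entire. □

Case 1 covers truncated moment estimates and likelihood estimates of $\tau^2$. Case 2 includes the admissible generalized Bayes estimator of Maruyama, Brown and George (2022, Theorem 3.3). Case 3 covers the estimators (3.7) and (3.8) of Brown, Nie and Xie (2011).

## 4. Compatibility with Ordinary Minimaxity

Condition (3.1) requires $M$ to decay fast enough. We now show that minimaxity limits its rate of decay, and that the limit is attained.

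Let $y=(b_1x_1,\dots,b_px_p)^T$. By (2.1), $R(\theta,\delta_G)=\mathrm{tr}(Q\Sigma)+E_\theta D(X)$, where

$$D(x)=-2\sum_iW_{ii}\langle b_i\rangle+2\langle|y|_W^2\rangle-|\langle y\rangle|_W^2. \tag{4.1}$$

Scale $Q$ so that $\lambda_{\max}(W)=1$, and hence $\mathrm{tr}(W)=d$. The first lemma rests on a differential inequality, in the manner of Stein (1956).

**Lemma 4.1.** *Let $a>0$ and $a\ge d-2$. If $\delta_G$ is minimax, then $\inf_{s\ge1}s^aM(s)>0$.*

*Proof.* We first show that $z(s)=s\beta(s)$ is bounded. Let $E_b$ denote expectation under the marginal law of $X$ given $b$. Minimaxity gives $\overline R_b(\delta_G)\le\overline R_b(\delta_0)$, so by (2.4),

$$E_b|\delta_G-\delta_b|_Q^2\le E_b|X-\delta_b|_Q^2\lesssim b.$$

Hence $E_b|\delta_G-X|^2\lesssim b$.

On the other hand, $k_b(x)e^{Kbs}$ is nondecreasing in $b$ by (2.2). Thus $\langle b\rangle\ge\beta(Ks)$, and $|\delta_G(x)-x|\gtrsim|x|\beta(Ks)$. The event $\{1/b\le s\le2K/b\}$ has probability at least $P(2K\le\chi_p^2\le4K)$. It follows that $\beta(2K^2/b)^2/b\lesssim b$ for all $b\in(0,1]$, so $z$ is bounded.

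Consequently $M(s/2)\lesssim M(Ks)\le m(x)\le M(s)$, and

$$\int b^ne^{-bs}G(db)\lesssim(1+s)^{-n}m(x),\qquad0\le n\le4. \tag{4.2}$$

For a function $f$ of $b$ we have $\partial_i\langle f\rangle=-x_i\,\mathrm{Cov}(f,b_i)$. So (4.1) and (4.2) give $|\nabla D(x)|\lesssim(1+|x|)^{-3}$, and therefore

$$0\ge E_\theta D(X)=D(\theta)+O(|\theta|^{-3}).$$

Next, $b_i-b=O(b^2)$ and $0\le e^{-bs}-k_b(x)\le Kb^2se^{-bs}$. With (4.2), this gives for $s\ge1$

$$\langle b_i\rangle=\beta+O(s^{-2}),\qquad\langle b_ib_j\rangle=M''/M+O(s^{-3})=\beta^2-\beta'+O(s^{-3}).$$

Hence

$$D(x)=-2d\beta+|x|_W^2(\beta^2-2\beta')+O(s^{-2}).$$

Take $\theta=x$ along a leading eigenvector of $W$, so that $|x|_W^2=2s$. We obtain $-d\beta+s(\beta^2-2\beta')\le Cs^{-3/2}$ for a constant $C>0$. In terms of $z\ge0$,

$$sz'\ge\tfrac12z\{z-(d-2)\}-Cs^{-1/2}\ge\tfrac a2(z-a)-Cs^{-1/2}.$$

Divide by $s$ and integrate over $[1,T]$. Since $z$ is bounded,

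$$\log\frac{M(1)}{T^aM(T)}=\int_1^T(z-a)\frac{ds}s$$

is bounded above, uniformly in $T$. □

**Lemma 4.2.** *Let $0<a\le d-2$ and $\Lambda=(K-1)(a+1)$. If*

$$G(db)=b^{a-1}e^{-\Lambda b}\,db,\qquad0<b\le1, \tag{4.3}$$

*then $R(\theta,\delta_G)<\mathrm{tr}(Q\Sigma)$ for all $\theta$.*

For equal variances $\Lambda=0$, and (4.3) is the family of Strawderman (1971). The exponential factor absorbs the effect of unequal variances.

*Proof.* Fix $x$ and let $\ell(b)=\frac12\sum_ib_ix_i^2$. Then $|y|^2=2b^2\ell'(b)$, and (2.2) gives $s\le\ell'(b)\le s\{1+(K-1)b\}$.

The last two terms of (4.1) equal $\langle|y|_W^2\rangle+\langle|y-\langle y\rangle|_W^2\rangle$. Replacing $W$ by $I$ can only increase this sum. Since $b_i\ge b$, we get

$$D/2\le-d\langle b\rangle+2\langle b^2\ell'\rangle-s\langle b\rangle^2. \tag{4.4}$$

Let $q(b)\propto b^{a-1}e^{-\Lambda b-\ell(b)}$ be the posterior density. Integrating $(bq)'$ and $(b^2q)'$ over $(0,1)$ gives

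$$\langle b\ell'\rangle=a-\Lambda\langle b\rangle-q(1),\qquad\langle b^2\ell'\rangle=(a+1)\langle b\rangle-\Lambda\langle b^2\rangle-q(1).$$

The second identity implies $s\langle b^2\rangle\le(a+1)\langle b\rangle$. The first then implies

$$s\langle b\rangle\ge\langle b\ell'\rangle-(K-1)s\langle b^2\rangle\ge a-2\Lambda\langle b\rangle-q(1).$$

Substituting in (4.4),

$$D/2\le(a+2-d)\langle b\rangle-2\Lambda(\langle b^2\rangle-\langle b\rangle^2)-(2-\langle b\rangle)q(1)<0. \qquad\square$$

**Theorem 4.1.** *Let $p\ge3$.*

1. *There is an estimator that is both minimax and ensemble admissible if and only if $d\ge(p+2)/2$. In that case (4.3) with $a=p/2-1$ gives one.*
2. *There is a proper hyperprior on $\tau^2$ whose Bayes estimator is minimax if and only if $d>(p+4)/2$. In that case (4.3) with $a=d-2$ gives one.*

*Proof.* Suppose $d\ge(p+2)/2$, and take $a=p/2-1$ in (4.3). The estimator is minimax by Lemma 4.2. Since $M(s)\le\Gamma(a)s^{-a}$, it satisfies (3.1) and is ensemble admissible.

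Suppose $d<(p+2)/2$. Choose $a$ with $\max(d-2,0)<a<p/2-1$. By Lemma 4.1, the integral in (3.1) converges for every minimax $\delta_G$. Theorem 3.1 then shows that no minimax estimator is ensemble admissible.

For the second part, $G$ is proper exactly when $\int_0^\infty s^{p/2-1}M(s)\,ds<\infty$. If $d\le(p+4)/2$, Lemma 4.1 with $a=p/2$ excludes this for minimax $\delta_G$. If $d>(p+4)/2$, then (4.3) with $a=d-2>p/2$ is proper, and Lemma 4.2 applies. □

**Remarks.** For $Q=I$, the condition in part 1 is (1.2). If the largest variance is at least $\sqrt2$ times every other, then $d\le(p+1)/2$ and the condition fails.

Whenever the condition fails, each minimax $\delta$ can be improved strictly at every $\tau^2$. Take $\delta_G$ from Lemma 3.1. If $\delta\ne\delta_G$, use $(\delta+\delta_G)/2$. If $\delta=\delta_G$, use Lemma 3.2.

For equal variances and $Q=I$ we have $d=p$, and part 2 reduces to the threshold $p\ge5$ of Strawderman (1971, 1972).

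## 5. Extension to an Unknown Common Mean

Now let $p\ge2$, take ordinary squared error loss, and consider the priors $N_p(\mu\mathbf 1,\tau^2I)$ with $\mu\in\mathbb R$ unknown. Call $\delta$ *equivariant* if $\delta(x+c\mathbf 1)=\delta(x)+c\mathbf 1$ for all $c$. Its ensemble risk then depends only on $\tau^2$.

As in Brown, Nie and Xie (2011, Lemma 5.1), choose a $(p-1)\times p$ matrix $P$ whose rows are orthonormal and orthogonal to $\mathbf 1$, such that $T=P\Sigma P^T$ is diagonal. In this section $m_G$ and $\delta_G$ refer to dimension $p-1$ and covariance $T$, in units for which the largest entry of $T$ is one.

**Theorem 5.1.** *An equivariant estimator is ensemble admissible among equivariant estimators if and only if*

$$\delta(x)=x+\Sigma P^T(\nabla\log m_G)(Px)\quad\text{with}\quad\int_1^\infty\frac{ds}{s^{(p-1)/2}M_G(s)}=\infty. \tag{5.1}$$

*For $p\ge4$, one of these estimators is minimax if and only if*

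$$\mathrm{tr}(P\Sigma^2P^T)\ge\frac{p+1}2\,\lambda_{\max}(P\Sigma^2P^T).$$

*Proof.* Put $Y=PX$, $L=\Sigma P^TT^{-1}$ and $\hat\mu(x)=\mathbf 1^T\Sigma^{-1}x/\mathbf 1^T\Sigma^{-1}\mathbf 1$. Since $PL=I$ and $\mathbf 1^T\Sigma^{-1}L=0$, every $x$ can be written as $\hat\mu(x)\mathbf 1+LPx$.

The equivariant estimators are those of the form $\hat\mu(X)\mathbf 1+v(Y)$. The variable $\hat\mu(X-\theta)$ has mean zero and is independent of $Y$, so

$$R(\theta,\delta)=\frac p{\mathbf 1^T\Sigma^{-1}\mathbf 1}+E_\theta|v(Y)-LP\theta|^2.$$

Projecting $v$ orthogonally onto the range of $L$ lowers the loss wherever it changes $v$. We may therefore take $v=L\xi$.

What remains is to estimate $P\theta$ from $Y\sim N_{p-1}(P\theta,T)$ with $Q=L^TL$. The prior of $P\theta$ is $N_{p-1}(0,\tau^2I)$, and $W=TQT=P\Sigma^2P^T$. The choice $\xi(Y)=Y$ corresponds to $\delta(X)=X$, and $\xi=\delta_G$ corresponds to the estimator in (5.1). Theorems 3.1 and 4.1 in dimension $p-1$ finish the proof. □

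**Remarks.** The estimators in Section 5.1 of Brown, Nie and Xie (2011) preserve the unweighted mean $\overline X$. An estimator of the form (5.1) does so only if $(P\Sigma\mathbf 1)^T\nabla\log m_G\equiv0$. Evaluating this on the coordinate axes shows that either the variances are equal or $\delta(X)=X$. With unequal variances, every nontrivial estimator in that class is therefore ensemble inadmissible.

The positive assertion of Theorem 5.1 concerns equivariant competitors only. Against all competitors, a flat prior on $\mu$ can lead to inadmissibility (Berger and Strawderman, 1996), and we do not characterize ensemble admissibility in that larger problem.

## References

[1] Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4**, 223–226.

[2] Berger, J. O. and Robert, C. (1990). Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface. *Ann. Statist.* **18**, 617–651.

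[3] Berger, J. O. and Strawderman, W. E. (1996). Choice of hierarchical priors: admissibility in estimation of normal means. *Ann. Statist.* **24**, 931–951.

[4] Berger, J. O., Strawderman, W. E. and Tang, D. (2005). Posterior propriety and admissibility of hyperpriors in normal hierarchical models. *Ann. Statist.* **33**, 606–646.

[5] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

[6] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

[7] Brown, L. D., Nie, H. and Xie, X. (2011). Ensemble minimax estimation for multivariate normal means. Manuscript, University of Pennsylvania.

[8] Casella, G. (1980). Minimax ridge regression estimation. *Ann. Statist.* **8**, 1036–1056.

[9] Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68**, 117–130.

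[10] Maruyama, Y., Brown, L. D. and George, E. I. (2022). Ensemble minimaxity of James–Stein estimators. arXiv:2206.10856.

[11] Maruyama, Y. and Strawderman, W. E. (2021). A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors. arXiv:2110.01945.

[12] Morris, C. N. and Lysy, M. (2012). Shrinkage estimation in multilevel normal models. *Statist. Sci.* **27**, 115–134.

[13] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

[14] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[15] Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42**, 385–388.

[16] Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**, 51–55.
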